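\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{A Global Error-Bound Analysis of Maximal Coding Rate Reduction\\ with Sharp Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularized maximal coding rate reduction (MCR$^2$) objective is known to satisfy an error bound near its local maximizers, for a bounded range of regularization parameters and with a constant exponential in the number of classes. We prove an error bound on the whole space for every regularization parameter. Its H\"older exponent is $1/3$, which is optimal, and its constant is polynomial in the problem parameters. We also determine the best exponent at each critical point: it is $1$, $1/2$ or $1/3$, according to an explicit algebraic criterion. For balanced classes, we find the exact regularization threshold below which the exponent $1/3$ appears. Near local maximizers, we obtain the optimal error-bound constant in closed form. These results give convergence rates for first-order methods from every initial point.
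\end{abstract}

\section{Introduction}

Maximal coding rate reduction (MCR$^2$) \cite{ma,yu} seeks features for which the whole data set is expensive to encode and each class is cheap to encode. It is used as a training loss and as a source of unrolled architectures such as ReduNet \cite{chan}. Both uses depend on how gradient methods behave on a non-concave function. For the regularized objective $F$, Wang et al.\ \cite{global} described the local maximizers and established a strict-saddle property. Recently, Wang, Chen, Liu and Jiang \cite[Theorem~1]{local} obtained the error bound
\begin{equation}\label{eq:old}
\dist(Z,\cZ)\le\kappa\|\nabla F(Z)\|_F\quad\text{whenever}\quad\dist(Z,\cZ)\le\delta,
\end{equation}
where $\cZ$ is the set of local maximizers, and deduced local linear convergence.

Their result assumes that the regularization parameter $\lambda$ lies in a bounded interval. For $K$ classes, their expressions for $\kappa$ and $1/\delta$ contain the factor $3^{K-2}$. Moreover, \eqref{eq:old} gives no information outside a thin neighborhood of $\cZ$. This leads us to ask what a small gradient implies at an arbitrary point, and what the true exponents and constants are.

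\subsection{Main Contributions}

We treat every $\lambda>0$, every dimension, and all class sizes.
\begin{itemize}
\item We prove a global error bound for the set of all critical points with exponent $1/3$, together with a \L ojasiewicz inequality with exponent $3/4$. The constant is polynomial in the problem parameters; see Theorem~\ref{thm:global}.
\item We determine the best exponent at every critical point (Theorem~\ref{thm:order}). This gives a necessary and sufficient condition for a linear error bound to hold on the whole space. For balanced classes, we locate the threshold at which the exponent $1/3$ appears (Theorem~\ref{thm:balanced}).
\item We compute the infimum of the constants $\kappa$ in \eqref{eq:old} and approach it on explicit neighborhoods (Theorem~\ref{thm:max}). This removes the exponential dependence on $K$.
\item We derive convergence rates from every initial point (Theorem~\ref{thm:rate}) and the optimal local contraction factor of gradient ascent (Corollary~\ref{cor:ga}).
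\end{itemize}

\subsection{Related Works}

\paragraph{Optimization geometry of MCR$^2$.}
The closest works are \cite{global,local}, and \eqref{eq:old} is the only earlier gradient error bound for $F$ that we know of. The description of local maximizers in Theorem~\ref{thm:max}(i) is essentially due to \cite{global}. We extend it to all $\lambda$ and correct two boundary cases (Section~\ref{sec:end}). The separation of small and large singular values in our first step follows \cite{local}.

\paragraph{Error bounds for non-convex problems.}
Error bounds are a classical route to convergence rates \cite{luo}. Chen, Jiang and Wang \cite{chen} proved one at all critical points of regularized deep linear networks, excluding degenerate regularization parameters. H\"older and \L ojasiewicz exponents have been computed for the trust region subproblem \cite{jiang} and for matrix factorization \cite{josz}. Our treatment of local maximizers uses the connection between error bounds and the Morse--Bott property; see \cite{rebjock}.

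\paragraph{Tight frames and moment maps.}
The critical points of $F$ split into tight fusion frames, much as critical points of the frame potential split into tight frames \cite{benedetto}. Repairing a nearly tight frame is the Paulsen problem. Gradient methods were applied to it in \cite{casazza,kwok}, and \cite{mixon} gives recent optimal bounds for complex frames. We borrow from \cite{casazza} the idea of cutting the spectrum at a gap. Lemma~\ref{lem:tighten} is a version of Neeman's inequality for moment maps \cite{neeman,wallach} and of the resulting length estimate. We claim no novelty for its exponents, and we prove it because we need polynomial constants. The obstruction behind the exponent $1/3$ is a quadratic singularity of the kind studied in \cite{arms}. The dimension count for Theorem~\ref{thm:balanced} is the standard Euler-form argument for quiver representations; see \cite{kac}.

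\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $[A,B]=AB-BA$. Distances between matrices are Frobenius distances. We put $[n]=\{1,\dots,n\}$, and $\mathcal O^{m\times n}$ is the set of $m\times n$ matrices with orthonormal columns. Scalar functions act on symmetric matrices through their eigenvalues. All projections are orthogonal.

\section{Main Results}\label{sec:main}

\subsection{Problem Setup}

There are $K\ge2$ classes of sizes $N_k\ge1$, with $N=\sum_kN_k$. The features form a matrix $Z=[Z_1\ \cdots\ Z_K]$ with $Z_k\in\R^{d\times N_k}$. Given a coding precision $\epsilon>0$ and $\lambda>0$, put
\[
p_k=\frac{N_k}{N},\qquad p_{\min}=\min_kp_k,\qquad\alpha=\frac d{N\epsilon^2},\qquad\nu=\frac\lambda\alpha .
\]
The problem studied in \cite{global,local} is
\begin{equation}\label{eq:MCR}
\max_Z\ F(Z)=\frac12\log\det(I+\alpha ZZ^T)-\sum_{k=1}^K\frac{p_k}2\log\det\Big(I+\frac\alpha{p_k}Z_kZ_k^T\Big)-\frac\lambda2\|Z\|_F^2 .
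\end{equation}
Let $\cC=\{Z:\nabla F(Z)=0\}$. Define
\[
s_*=\max\Big\{0,\frac{1-\nu}{1+\nu}\Big\},\qquad\theta_*=s_*^2,\qquad
\Theta=\Big\{\frac j{Nm}:m\in[d],\ j\in\{0,\dots,Nm\}\Big\}.
\]
When $\nu<1$, put $\bar s=(1-\nu)/\nu$ and, for $0\le s<\bar s$,
\[
b(s)=\frac1{1+s}-\nu,\qquad w(s)=\frac1{b(s)}-1,\qquad
\tau(s)=\frac s{w(s)}=\frac{s(1-\nu-\nu s)}{\nu+(1+\nu)s}.
\]
The function $\tau$ extends to $[0,\bar s]$. It is strictly concave, vanishes at both endpoints, and has maximum $\tau(s_*)=\theta_*$.

\begin{proposition}\label{prop:crit}
If $\nu\ge1$, then $\cC=\{0\}$. If $\nu<1$, then $Z\in\cC$ if and only if
\begin{equation}\label{eq:crit}
\sqrt\alpha Z_k=\sqrt{p_k}\,w(S)^{1/2}J_k,\qquad[S,P_k]=0\quad(k\in[K]),\qquad\sum_kp_kP_k=\tau(S)
\end{equation}
for a symmetric $S$ with spectrum in $[0,\bar s)$ and matrices $J_k$ such that each $P_k=J_kJ_k^T$ is a projection. In this case $S=\alpha ZZ^T$, and $P_k$ projects onto the column space of $Z_k$.
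\end{proposition}

A tuple of projections $(Q_k)_{k\in[K]}$ is \emph{$\theta$-tight} if $\sum_kp_kQ_k=\theta I$. For $\theta>0$, this is a weighted tight fusion frame. If $E$ is the eigenspace of $S$ in \eqref{eq:crit} for an eigenvalue $s$, then $(P_k|_E)_k$ is $\tau(s)$-tight, and taking traces gives $\tau(s)\in\Theta$. We call this tuple a \emph{block} of $Z$. It is a \emph{fold} if $s=s_*$.

\begin{defi}\label{def:order}
A tight tuple $(Q_k)$ on $E$ is \emph{flexible} if there are a projection $\Pi$ commuting with every $Q_k$ and linear maps $D_k$ on $E$, not all zero, such that
\begin{equation}\label{eq:flex}
D_k=\Pi(I-Q_k)D_kQ_k(I-\Pi)\quad(k\in[K]),\qquad\sum_kp_kD_k=0 .
\end{equation}
Otherwise it is \emph{rigid}. A critical point has \emph{order} $3$ if it has a flexible block that is not a fold. Otherwise it has order $2$ if it has a fold, and order $1$ if it has none. The origin always has order $1$.
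\end{defi}

Thus a tuple is flexible when two orthogonal summands can be tilted into each other while preserving tightness to first order.

\subsection{Main Theorems}

All proofs are in the appendices. To measure the size of the constants, set
\[
\gamma=\min\{|\theta-\theta_*|:\theta\in\Theta,\ \theta\ne\theta_*\}>0,\qquad
\Lambda=\max\{d,\ N,\ \nu,\ 1/\nu,\ 1/\gamma\}.
\]

\begin{theorem}\label{thm:global}
There is an absolute constant $c_0$ such that the following holds for every $\lambda>0$, with $\kappa=\Lambda^{c_0}$. For every $Z\in\R^{d\times N}$, writing $g=\alpha^{-1/2}\|\nabla F(Z)\|_F$, there is $\hat Z\in\cC$ with
\begin{equation}\label{eq:global}
\sqrt\alpha\,\|Z-\hat Z\|_F\le\kappa g^{1/3}+\frac g\nu,\qquad|F(Z)-F(\hat Z)|\le\kappa\,(g^{4/3}+g^2).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:order}
Let $Z^*\in\cC$ have order $q$. There are $c,\delta>0$ such that, whenever $\|Z-Z^*\|_F\le\delta$,
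\begin{equation}\label{eq:order}
\dist(Z,\cC)\le c\|\nabla F(Z)\|_F^{1/q},\qquad|F(Z)-F(Z^*)|\le c\|\nabla F(Z)\|_F^{1+1/q}.
\end{equation}
Neither inequality holds near $Z^*$ with a larger exponent. If $\bar q$ is the largest order of a critical point, there is $c'>0$ such that
\[
\dist(Z,\cC)\le c'\big(\|\nabla F(Z)\|_F^{1/\bar q}+\|\nabla F(Z)\|_F\big)\quad\text{for all }Z .
\]
\end{theorem}

We make three comments on these statements.
\begin{itemize}
\item A global bound must use $\cC$ in place of $\cZ$, since the gradient also vanishes at saddles. The linear bound $\dist(Z,\cC)\le c\|\nabla F(Z)\|_F$ holds on the whole space if and only if $\bar q=1$.
\item The Kurdyka--\L ojasiewicz exponent at a point of order $q$ is exactly $q/(q+1)$. All three values $1/2$, $2/3$, $3/4$ occur (Section~\ref{sec:ex}), so the exponents $1/3$ and $4/3$ in \eqref{eq:global} are optimal.
\item Some dependence on $\gamma$ is unavoidable (Section~\ref{sec:gamma}). If $\nu=i/j$ with positive integers $i,j$, then $1/\gamma\le Nd(i+j)^2$, so $\kappa$ is polynomial in $d,N,i,j$.
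\end{itemize}

For balanced classes, order $3$ has a sharp threshold. Put $\nu_2=\nu_3=0$ and
\[
\theta_K=\frac{1-\sqrt{1-4/K}}2,\qquad\nu_K=\frac{1-\sqrt{\theta_K}}{1+\sqrt{\theta_K}}\qquad(K\ge4).
\]

\begin{theorem}\label{thm:balanced}
Suppose that $N_1=\dots=N_K$.\\
(i) If $\nu\ge\nu_K$, then $\bar q\le2$. If also $\theta_*\notin\Theta\setminus\{0\}$, which excludes finitely many $\nu$, then $\bar q=1$.\\
(ii) If $\nu<\nu_K$, there is $n_0=n_0(K,\nu)$ such that $\bar q=3$ whenever $\min\{d,N_1\}\ge n_0$.
\end{theorem}

We now return to local maximizers and arbitrary class sizes. Let $\mathcal I=\{k:p_k<\theta_*\}$. For $k\in\mathcal I$, let $s_k$ be the larger root of $\tau(s)=p_k$, and put
\[
\omega_k=\Big(\frac{(1-\nu)^2-p_k(1+\nu)^2}{1-p_k}\Big)^{1/2}.
\]
Define
\[
\mu=\lambda\min\big(\{1\}\cup\{2\omega_k:k\in\mathcal I\}\big),\qquad L_1=\lambda+2\alpha,\qquad L_2=\alpha^{3/2}\big(1+p_{\min}^{-1/2}\big).
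\]

\begin{theorem}\label{thm:max}
Let $\lambda>0$.\\
(i) The set $\cZ$ of local maximizers consists of the matrices with $Z_k=0$ for $k\notin\mathcal I$ and
\begin{equation}\label{eq:max}
Z_k=\sqrt{s_k/\alpha}\;U_kV_k^T,\quad U_k\in\mathcal O^{d\times r_k},\quad V_k\in\mathcal O^{N_k\times r_k}\qquad(k\in\mathcal I),
\end{equation}
where $U_k^TU_l=0$ for $k\ne l$, $0\le r_k\le N_k$, and $\sum_kr_k\le d$.\\
(ii) For every $Z$ and every nearest point $Z^*\in\cZ$,
\[
\|\nabla F(Z)\|_F\ge\big(\mu-L_2\|Z-Z^*\|\big)\dist(Z,\cZ).
\]
Hence, for each $\varepsilon\in(0,1)$, \eqref{eq:old} holds with $\kappa=1/((1-\varepsilon)\mu)$ and $\delta=\varepsilon\mu/L_2$.\\
(iii) If $\kappa<1/\mu$, then \eqref{eq:old} fails for every $\delta>0$.
\end{theorem}

The next theorem concerns the class of methods in \cite[Theorem~2]{local}. It does not assume that the iterates ever come near $\cZ$.

\begin{theorem}\label{thm:rate}
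Let $Z^0$ be arbitrary. Suppose that, for some $c_1,c_2>0$ and all $t\ge0$,
\[
F(Z^{t+1})-F(Z^t)\ge c_1\|Z^{t+1}-Z^t\|_F^2,\qquad\|\nabla F(Z^t)\|_F\le c_2\|Z^{t+1}-Z^t\|_F .
\]
Then $Z^t$ converges to a critical point $Z^\infty$. If its order $q$ is $1$, both $F(Z^\infty)-F(Z^t)$ and $\|Z^t-Z^\infty\|_F$ decay geometrically. Otherwise they are $O(t^{-(q+1)/(q-1)})$ and $O(t^{-1/(q-1)})$, respectively. In every case they are $O(t^{-2})$ and $O(t^{-1/2})$.
\end{theorem}

\begin{corollary}\label{cor:ga}
Theorem~\ref{thm:rate} applies to gradient ascent $Z^{t+1}=Z^t+\eta\nabla F(Z^t)$ with $0<\eta\le1/L_1$. If $\dist(Z^{t_0},\cZ)\le\varepsilon\mu/L_2$ with $\varepsilon\in(0,1)$, then
\[
\dist(Z^{t+1},\cZ)\le\big(1-(1-\varepsilon)\eta\mu\big)\dist(Z^t,\cZ)\qquad(t\ge t_0).
\]
No factor smaller than $1-\eta\mu$ is valid throughout a neighborhood of $\cZ$.
\end{corollary}

\section{Proof Overview of Main Results}

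\subsection{Proof Sketch of Error Bound}

The set $\cC$ need not be a manifold, so a Hessian computation does not suffice. Given a point with small normalized gradient $g$, we construct a nearby solution of \eqref{eq:crit} in four steps.

\paragraph{Step 1: Approximate critical equations.}
After the small singular values of each $Z_k$ are discarded, \eqref{eq:crit} holds up to $O(g)$ (Lemma~\ref{lem:struct}).

\paragraph{Step 2: Rounding the spectrum.}
Consider a cluster of eigenvalues of $S$ separated from the others by a gap $h$. The trace of each $P_k$ over this cluster is within $O(g^2/h^2)$ of an integer (Lemma~\ref{lem:int}). The cluster can be chosen with width $O(h)$. Taking $h=g^{2/3}$ puts every eigenvalue of $\tau(S)$ within $O(g^{2/3})$ of $\Theta$. At a fold, $\tau'$ vanishes, and $h=g^{1/2}$ improves this error to $O(g)$.

\paragraph{Step 3: Making the blocks tight.}
A tuple with tightness error $\zeta$ is within $O(\zeta^{1/2})$ of a tight tuple (Lemma~\ref{lem:tighten}). With $\zeta=O(g^{2/3})$, this gives the exponent $1/3$. Near a rigid block that is not a fold, both the error and the distance are $O(g)$ (Lemma~\ref{lem:rigid}).

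\paragraph{Step 4: Comparing objective values.}
We express $F$ through $S$ and $\sum_kp_kP_k$ up to $O(g^2)$ and use the integrality estimate once more (Proposition~\ref{prop:round}).

\medskip
For sharpness at order $3$, we tilt a flexible block by an angle $\xi$. After a second-order correction, the gradient is $O(\xi^3)$, while a trace identity keeps all critical points at distance at least a multiple of $\xi$.

\subsection{Proof Sketch of Convergence Rate}

The value estimates in \eqref{eq:global} and \eqref{eq:order} feed into the standard \L ojasiewicz argument \cite{absil,attouch}. At local maximizers, we diagonalize the Hessian. Its kernel is the tangent space of $\cZ$, and the least nonzero curvature over $\cZ$ is $\mu$. A bound on the third derivative then gives Theorem~\ref{thm:max} and Corollary~\ref{cor:ga}.

\section{Examples}\label{sec:ex}

\subsection{Critical Points of Order Three}

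Take $K\ge4$ balanced classes, $d\ge2$, and $\theta_*>2/K$. On $E=\mathrm{span}(e_1,e_2)$, let $Q_1=Q_2=e_1e_1^T$, $Q_3=Q_4=e_2e_2^T$, and $Q_k=0$ for $k>4$. This tuple is $(2/K)$-tight. It satisfies \eqref{eq:flex} with $\Pi=e_2e_2^T$, $D_1=-D_2=e_2e_1^T$, and the other $D_k$ zero. Choose $s$ with $\tau(s)=2/K$, and let $S$ equal $sI$ on $E$ and zero on $E^\perp$. Proposition~\ref{prop:crit} yields a critical point of order $3$.

The synthetic experiment in \cite{local} has $K=4$, $N_k=200$, $\epsilon=0.5$ and $\lambda=0.1$, so $\nu=20/d$. For $d=128$ and $d=256$, we have $\theta_*>1/2$, and the best global exponent is $1/3$. For $d=64$, we have $\theta_*=121/441<1/2$ and $\theta_*\notin\Theta$, so the linear error bound holds on the whole space. The optimal local constant $1/\mu$ is $10$ in the first two cases and about $21.1$ in the third.

\subsection{Critical Points of Order Two}\label{sec:end}

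The range of $\lambda$ in \cite{global,local} is $\max_kp_k\le\theta_*$. At its endpoint, give a largest class the single nonzero singular value $\sqrt{s_*/\alpha}$, and set the other classes to zero. This critical point has order $2$, and it is not a local maximizer by Theorem~\ref{thm:max}(i). When $d\ge2$ and $\max_kN_k\ge2$, it belongs to the set displayed in \cite[Eq.~(7)]{local}. By Theorem~\ref{thm:order}, the linear bound for that set therefore fails at the endpoint. The strict inequality $r_k<\min\{N_k,d\}$ in that display should also be non-strict. Theorem~\ref{thm:max} incorporates both corrections.

\subsection{Dependence on the Gap}\label{sec:gamma}

Fix $d$ and the class sizes, and choose $\nu_0$ so that $\theta_*=p_{\min}$. As above, there is a rank-one critical point $Z^0$ at $\nu_0$. For $\nu>\nu_0$, the relation $p_kP_k\preceq\tau(S)\preceq\theta_*I$ forces $\cC=\{0\}$. However, $\|\nabla F(Z^0)\|_F=\alpha(\nu-\nu_0)\|Z^0\|_F$. Hence any valid $\kappa$ in \eqref{eq:global} grows at least like $\gamma^{-1/3}$ as $\nu\downarrow\nu_0$.

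\section{Conclusions}

The regularized MCR$^2$ objective satisfies a global error bound for every regularization parameter. The best exponent at a critical point is determined by its folds and flexible blocks, and the best constant near local maximizers is $1/\mu$. We have not optimized the degree $c_0$ in Theorem~\ref{thm:global}. The rates in Theorem~\ref{thm:rate} have constants that depend on the trajectory, and they do not bound the time spent passing saddles.

\appendix
\begin{center}{\Large\bf Appendices}\end{center}

\section{Technical Ingredients for the Error Bound}

We use the variable $X=\sqrt\alpha Z$ and write $f(X)=F(Z)$. Put $S=XX^T$, $T_k=X_kX_k^T/p_k$ and $B=(I+S)^{-1}-\nu I$. The gradient $G=\nabla f(X)$ has blocks
\begin{equation}\label{eq:grad}
G_k=\big(B-(I+T_k)^{-1}\big)X_k,
\end{equation}
and $\|G\|_F=g$. Since $\|(I+S)^{-1}X\|_F\le\sqrt d/2$ and $\|(I+T_k)^{-1}X_k\|_F\le\sqrt{p_kd}/2$, and since $0\le\log(1+x)\le x$ for $x\ge0$,
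\begin{equation}\label{eq:apriori}
\nu\|X\|_F\le g+\sqrt d,\qquad|f(X)|\le\tfrac12(1+\nu)\|X\|_F^2 .
\end{equation}

\paragraph{Convention.}
The letter $C$ denotes a power of $\Lambda$ with an absolute exponent, which may change between occurrences. Note that $2\le K\le N\le\Lambda$ and $1/p_k\le\Lambda$. We say that $g$ is \emph{small} if $g\le\Lambda^{-c}$ for a sufficiently large absolute $c$. In this appendix, $O(a)$ denotes a quantity of norm at most $Ca$.

\subsection{Preliminary Results}

Suppose that $\nu<1$. On $[0,\bar s]$, direct calculation gives
\begin{equation}\label{eq:tau}
\theta_*-\tau(s)=\frac{\nu(s-s_*)^2}{\nu+(1+\nu)s}\le(s-s_*)^2,\qquad
-\tau''(s)=\frac{2\nu}{(\nu+(1+\nu)s)^3}\in[2\nu^4,2\nu^{-2}].
\end{equation}
Thus $|\tau'(s)|\le C|s-s_*|$. For $s,s'$ on the same side of $s_*$, integration gives
\begin{equation}\label{eq:inverse}
|\tau(s)-\tau(s')|\ge\nu^4|s-s'|\big(|s-s_*|+|s'-s_*|\big).
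\end{equation}
Let $\cS=\{s\in[0,\bar s]:\tau(s)\in\Theta\}$. By \eqref{eq:tau}, each point of $\cS\setminus\{s_*\}$ is at least $\sqrt\gamma$ from $s_*$. Distinct points of $\Theta$ differ by at least $1/(Nd^2)$, and $\tau$ is $C$-Lipschitz. Hence distinct points of $\cS$ differ by at least $1/C$.

We also use $\phi(s)=\log(1+s)-s/(1+s)$ and $\psi(s)=1-b(s)+\log b(s)$. They satisfy
\begin{equation}\label{eq:phipsi}
\psi'(s)=-\frac{w(s)}{(1+s)^2},\qquad\phi'=-\tau\psi' .
\end{equation}

\begin{lemma}\label{lem:struct}
Let $\nu>0$ and let $g\ge0$ be small. Then either $\|X\|_F\le Cg$, or the following holds. We have $\nu<1$ and $B\succeq C^{-1}I$, and there are matrices $J_k$ such that $P_k=J_kJ_k^T$ are projections and, with $M=\sum_kp_kP_k$,
\begin{gather}
X_k=\sqrt{p_k}\,w(S)^{1/2}J_k+O(g),\qquad[S,P_k]=O(g),\qquad M=\tau(S)+O(g),\label{eq:struct}\\
2f(X)=\tr\phi(S)+\tr(M\psi(S))+O(g^2).\label{eq:value}
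\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:apriori}, $\|X\|_F\le C$. Fix an SVD of each $X_k$. For a singular triple $(x,u,v)$ of $X_k$, put $\beta=(1+x^2/p_k)^{-1}\ge1/C$. Then
\begin{equation}\label{eq:triple}
G_kv=x(B-\beta I)u .
\end{equation}
Call the triple \emph{large} if $x^2>\nu p_k/2$. For any other triple, $\beta\ge1-\nu/2$, whereas $B\preceq(1-\nu)I$. Hence $x\le2g/\nu$ for such a triple. If no triple is large, the first alternative follows.

Otherwise, the top eigenvalue $s$ of $S$ is at least $1/C$. Let $e$ be a corresponding unit eigenvector. It is also an eigenvector for the least eigenvalue $b_0$ of $B$. Summing over the triples of all classes gives
\[
\sum x^2\langle e,u\rangle^2=s,\qquad\sum x^2\langle e,u\rangle^2(b_0-\beta)^2\le g^2 .
\]
Some $\beta$ therefore satisfies $|b_0-\beta|\le g/\sqrt s$. Thus $b_0\ge1/C$, and in particular $\nu<1$.

Let $J_k$ be the sum of $uv^T$ over the large triples of $X_k$. For these triples, \eqref{eq:triple} gives $(B-\beta I)u=O(g)$. Therefore $(I-P_k)BP_k=O(g)$, and
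\[
[S,P_k]=-(I+S)[B,P_k](I+S)=O(g).
\]
Both these $\beta$ and the spectrum of $B$ lie in $[1/C,1-1/C]$. On this interval $y\mapsto\sqrt{1/y-1}$ is $C$-Lipschitz. Expanding $u$ in an eigenbasis of $B$ gives $\sqrt{p_k}\,w(S)^{1/2}u=xu+O(g)$, which proves the first relation in \eqref{eq:struct}. It follows that $S=w(S)^{1/2}Mw(S)^{1/2}+O(g)$. Since $w\ge\nu$, we obtain $M=\tau(S)+O(g)$.

Finally, $\log\det(I+S)-\nu\tr S=\tr\phi(S)+\tr(BS)$, so
\[
2f(X)=\tr\phi(S)+\sum_kp_k\sum_{(x,u,v)}u^T\big[(\beta^{-1}-1)B+(\log\beta)I\big]u .
\]
A triple that is not large contributes $O(g^2)$. For a large triple, subtracting $u^T\psi(S)u$ from its term leaves
\[
u^T\big[B/\beta-I-\log(B/\beta)\big]u=O\big(\|(B-\beta I)u\|^2\big)=O(g^2).
\]
This proves \eqref{eq:value}.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $\nu<1$, and let $S$ be any symmetric matrix with spectrum in $[0,\bar s)$. Let $P_k=J_kJ_k^T$ be projections with $\sum_kp_kP_k=\tau(S)$. Then $X_k=\sqrt{p_k}\,w(S)^{1/2}J_k$ satisfies $XX^T=S$ and
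\[
G_k=\sqrt{p_k}\,(I+T_k)^{-1}w(S)^{1/2}(I-P_k)\,b(S)\,P_kJ_k .
\]
\end{lemma}

\begin{proof}
Put $W=w(S)$. Then $XX^T=W^{1/2}\tau(S)W^{1/2}=S$, $B=(I+W)^{-1}$, and $T_k-W=-W^{1/2}(I-P_k)W^{1/2}$. By \eqref{eq:grad},
\[
G_k=(I+T_k)^{-1}(T_k-W)BX_k=-\sqrt{p_k}\,(I+T_k)^{-1}W^{1/2}(I-P_k)WBJ_k .
\]
Now use $WB=I-B$ and $J_k=P_kJ_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
The origin is always critical, and for $\nu<1$ it corresponds to $S=0$ and $J_k=0$. Necessity at other points is Lemma~\ref{lem:struct} with $g=0$. Sufficiency and the identity $S=\alpha ZZ^T$ follow from Lemma~\ref{lem:converse}. The last assertion holds because $w(S)^{1/2}$ is invertible and commutes with $P_k$.
\end{proof}

For $\nu<1$, the spectrum of $S$ at a critical point lies in $\cS$, and \eqref{eq:value} becomes
\begin{equation}\label{eq:critvalue}
2f(X)=\tr\big(\phi(S)+\tau(S)\psi(S)\big).
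\end{equation}
Hence $f$ has finitely many critical values for every $\nu$. The critical set is compact by \eqref{eq:apriori}.

\subsection{Nearly Tight Tuples}

Let $(Q_k)$ be projections on a Euclidean space $E$ of dimension at most $d$. For symmetric $Y$, put
\[
\rho=\Big(\sum_kp_k\|[Y,Q_k]\|_F^2\Big)^{1/2}.
\]
The \emph{$h$-cluster} of an eigenvalue of $Y$ consists of the eigenvalues that can be reached from it by steps of length less than $h$ within the spectrum. It has diameter at most $dh$ and distance at least $h$ from the rest of the spectrum.

\begin{lemma}\label{lem:int}
Let $\Pi\ne0$ be the spectral projection of $Y$ for a set of eigenvalues at distance at least $h>0$ from the other eigenvalues. Then
\[
\dist\Big(\frac{\sum_kp_k\tr(\Pi Q_k)}{\rank\Pi},\ \Theta\Big)\le\frac{\rho^2}{h^2}.
\]
\end{lemma}

\begin{proof}
Let $m=\rank\Pi$, and let $y_1,\dots,y_m\in[0,1]$ be the eigenvalues of $\Pi Q_k\Pi$ on the range of $\Pi$. Then
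\[
\sum_i\min\{y_i,1-y_i\}\le2\sum_iy_i(1-y_i)=2\|(I-\Pi)Q_k\Pi\|_F^2\le h^{-2}\|[Y,Q_k]\|_F^2 .
\]
The last inequality is entrywise in an eigenbasis of $Y$. So $\tr(\Pi Q_k)$ is within $h^{-2}\|[Y,Q_k]\|_F^2$ of an integer $n_k\in[0,m]$. The claim follows because $\sum_kp_kn_k/m\in\Theta$.
\end{proof}

In the next two lemmas, $\theta\in\Theta$, $Y=\sum_kp_kQ_k-\theta I$ and $\zeta=\|Y\|_F$. We measure distances between tuples by $(\sum_kp_k\|Q_k-Q_k'\|_F^2)^{1/2}$.

\begin{lemma}\label{lem:tighten}
If $\zeta\le1/(2Nd^2)$, then $\zeta^3\le8d^{7/2}\rho^2$, and there is a $\theta$-tight tuple with the same ranks within distance $6d^{7/4}\zeta^{1/2}$ of $(Q_k)$.
\end{lemma}

\begin{proof}
Assume $y=\|Y\|>0$ and take $h=y/(2d)$. Let $\bar y$ be the mean, with multiplicity, of the $h$-cluster of an eigenvalue of modulus $y$. Then $y/2\le|\bar y|\le y$. By the spacing of $\Theta$, $\dist(\theta+\bar y,\Theta)=|\bar y|$. Lemma~\ref{lem:int} gives $y/2\le4d^2\rho^2/y^2$. Since $\zeta\le\sqrt d\,y$, the first claim follows.

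Consider the flow $\dot Q_k=-[[Y,Q_k],Q_k]$, with $Y$ evaluated at the current tuple. Since $[Y,Q_k]$ is skew-symmetric, the flow moves each $Q_k$ by orthogonal conjugation and exists for all time. The identity $[[Y,Q],Q]=(I-Q)YQ+QY(I-Q)$ shows that its speed is $\rho$ and that $\frac d{dt}(\zeta^2/2)=-\rho^2$. So $\zeta$ is nonincreasing, and while $\zeta>0$,
\[
-\frac d{dt}\zeta^{1/2}=\frac{\rho^2}{2\zeta^{3/2}}\ge\frac\rho{6d^{7/4}} .
\]
The trajectory has length at most $6d^{7/4}\zeta(0)^{1/2}$ and therefore converges. As $\rho$ is integrable, it vanishes at the limit, and so does $\zeta$ by the first claim.
\end{proof}

\begin{lemma}\label{lem:rigid}
Let $Q^*=(Q_k^*)$ be $\theta$-tight and rigid. There is $c>0$, depending on $Q^*$, such that every tuple $Q$ sufficiently close to $Q^*$ satisfies $\zeta\le c\rho$ and lies within $c\zeta$ of a $\theta$-tight tuple with the same ranks.
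\end{lemma}

\begin{proof}
Let $\mathcal M$ be the manifold of tuples with the same ranks as $Q^*$. Its tangent vectors at $Q^*$ are the tuples $(D_k+D_k^T)$ with $D_k=(I-Q_k^*)D_kQ_k^*$. An invertible map $A$ acts on $\mathcal M$ by sending $Q_k$ to the projection onto $A(\mathrm{range}\,Q_k)$. The derivative of this action at $(I,Q^*)$ in the direction $H$ has $D_k=(I-Q_k^*)HQ_k^*$.

Fix a projection $\Pi$ commuting with every $Q_k^*$. Let $\mathcal M_\Pi\subset\mathcal M$ consist of the tuples $Q'$ that commute with $\Pi$ and satisfy $\tr(\Pi Q_k')=\tr(\Pi Q_k^*)$ for all $k$. This is a product of Grassmannians. Its tangent space at $Q^*$ is given by the $D_k$ that commute with $\Pi$.

We claim that the action map $GL(E)\times\mathcal M_\Pi\to\mathcal M$ is a submersion at $(I,Q^*)$. Suppose that $(D_k)$ is orthogonal to the image of its derivative in the $p_k$-weighted inner product. Then $\sum_kp_kD_k=0$, and the diagonal blocks of each $D_k$ with respect to $\Pi$ vanish. Rigidity, applied to $\Pi$ and to $I-\Pi$, makes the off-diagonal blocks vanish too. This proves the claim.

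Thus each $Q$ near $Q^*$ is the image of some $(A,Q')$, with $A\to I$ as $Q\to Q^*$. The map $A\Pi A^{-1}$ preserves the range of $Q_k$, and its trace on that range is $\tr(\Pi Q_k^*)$. Hence
\[
\tr(A\Pi A^{-1}Y)=\sum_kp_k\tr(\Pi Q_k^*)-\theta\tr\Pi=0 .
\]
It follows that $|\tr(\Pi Y)|\le o(1)\zeta$ as $Q\to Q^*$.

The space $\mathcal A$ of symmetric maps commuting with all $Q_k^*$ is spanned by finitely many such projections $\Pi$. So the component of $Y$ in $\mathcal A$ has norm $o(1)\zeta$. The linear map $Y\mapsto([Y,Q_k^*])_k$ vanishes on $\mathcal A$ and is injective on $\mathcal A^\perp$. Also $\|[Y,Q_k-Q_k^*]\|_F\le o(1)\zeta$. These facts give $\zeta\le c\rho$ in a neighborhood of $Q^*$.

By the length bound in Lemma~\ref{lem:tighten}, a flow started sufficiently close to $Q^*$ stays in that neighborhood. Along it, $-\dot\zeta=\rho^2/\zeta\ge\rho/c$. Its length is therefore at most $c\zeta(0)$.
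\end{proof}

\subsection{Proof of the Error Bound}

\begin{proposition}\label{prop:round}
Let $g>0$ be small, and suppose that the second alternative of Lemma~\ref{lem:struct} holds.\\
(i) Each eigenvalue $s$ of $S$ can be rounded to a point $\hat s\in\cS$ so that
\begin{align}
|s-\hat s|&\le C|\tau(s)-\tau(\hat s)|,&|\tau(s)-\tau(\hat s)|&\le Cg^{2/3}&&\text{if }\hat s\ne s_*,\label{eq:nonfold}\\
|s-\hat s|&\le Cg^{1/2},&|\tau(s)-\tau(\hat s)|&\le Cg&&\text{if }\hat s=s_*.\label{eq:fold}
\end{align}
Let $\hat S$ be the matrix obtained from $S$ by this rounding.\\
(ii) There are projections $P_k'=P_k+O(g)$ commuting with $\hat S$. On the eigenspace $E$ of $\hat S$ for $\hat s$,
\begin{equation}\label{eq:YE}
Y_E:=\sum_kp_kP_k'|_E-\tau(\hat s)I=\big(\tau(S)-\tau(\hat s)I\big)|_E+O(g).
\end{equation}
(iii) For each $E$, choose a $\tau(\hat s)$-tight tuple with the same ranks as $(P_k'|_E)$, at distance $\delta_E$ from it. Then there is a critical point $\hat X$ with
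\begin{align}
\|X-\hat X\|_F&\le C\Big(g+\|S-\hat S\|_F+\sum_E\delta_E\Big),\label{eq:dist}\\
2f(X)-2f(\hat X)&=\sum_s\int_{\hat s}^s\big(\tau(s)-\tau(y)\big)\psi'(y)\,dy+O\big(g\|S-\hat S\|_F+g^2\big).\label{eq:gap}
\end{align}
The sum counts eigenvalues with multiplicity, and each integral is $O(|s-\hat s|\,|\tau(s)-\tau(\hat s)|)$.
\end{proposition}

\begin{proof}
(i) Apply Lemma~\ref{lem:int} to $Y=S$, $Q_k=P_k$ and the $h$-cluster of $s$. By \eqref{eq:struct}, the mean of $\tau$ over this cluster is within $C(g+g^2/h^2)$ of $\Theta$. Since $|\tau'(y)|\le C|y-s_*|$, for every $h>0$ we get
\begin{equation}\label{eq:master}
\dist(\tau(s),\Theta)\le C\big(g+g^2/h^2+|s-s_*|h+h^2\big).
\end{equation}
With $h=g^{2/3}$, the nearest point $\theta\in\Theta$ satisfies $|\tau(s)-\theta|\le Cg^{2/3}<\gamma$. As $\tau(s)\le\theta_*$, this forces $\theta\le\theta_*$. Let $\hat s$ be the root of $\tau(\hat s)=\theta$ on the same side of $s_*$ as $s$.

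If $\hat s\ne s_*$, then $|\hat s-s_*|\ge\sqrt\gamma$, and \eqref{eq:inverse} gives \eqref{eq:nonfold}. If $\hat s=s_*$, then \eqref{eq:inverse} and \eqref{eq:master} with $h=g^{1/2}$ give
\[
\nu^4|s-s_*|^2\le|\tau(s)-\theta_*|\le C\big(g+|s-s_*|g^{1/2}\big).
\]
This implies \eqref{eq:fold}. Since $b$ is $1$-Lipschitz, we also have $b(\hat S)\succeq C^{-1}I$. In particular, $\bar s$ is not an eigenvalue of $\hat S$, and $w^{1/2}$ and $\psi$ are $C$-Lipschitz and bounded by $C$ on an interval containing both spectra.

(ii) Let $\Pi_E$ project onto $E$. By the spacing of $\cS$, eigenvalues of $S$ belonging to different spaces $E$ differ by at least $1/C$. Since $[S,P_k]=O(g)$, it follows that
\[
\bar P_k:=\sum_E\Pi_EP_k\Pi_E=P_k+O(g).
\]
By Weyl's inequality, the eigenvalues of $\bar P_k$ are within $Cg$ of $\{0,1\}$. Round them to obtain $P_k'$. Then \eqref{eq:YE} follows from \eqref{eq:struct}.

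(iii) The direct sums $\hat P_k$ of the chosen tuples commute with $\hat S$ and satisfy $\sum_kp_k\hat P_k=\tau(\hat S)$. The projections $P_k$ and $\hat P_k$ have equal rank. Rotating through their principal angles gives an orthogonal $R_k$ with $R_kP_kR_k^T=\hat P_k$ and $\|R_k-I\|_F\le\sqrt2\|P_k-\hat P_k\|_F$. Set
\[
\hat X_k=\sqrt{p_k}\,w(\hat S)^{1/2}R_kJ_k .
\]
This point is critical by Proposition~\ref{prop:crit}, and \eqref{eq:struct} gives \eqref{eq:dist}.

Apply Lemma~\ref{lem:int} to $Y=S$ and $\Pi_E$, with $h=1/C$. It shows that $\tr(\Pi_EM)/\dim E$ is within $Cg^2$ of $\Theta$. By (i) and \eqref{eq:struct}, the nearest point is $\tau(\hat s)$. Hence
\[
\tr(M\psi(\hat S))=\tr(\tau(\hat S)\psi(\hat S))+O(g^2).
\]
Subtract \eqref{eq:critvalue} for $\hat X$ from \eqref{eq:value}. This gives
\[
2f(X)-2f(\hat X)=\tr\big(\phi(S)-\phi(\hat S)\big)+\tr\big(M(\psi(S)-\psi(\hat S))\big)+O(g^2).
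\]
Replacing $M$ by $\tau(S)$ costs $O(g\|S-\hat S\|_F)$, and \eqref{eq:phipsi} then yields \eqref{eq:gap}. The bound on each integral holds because $\tau$ is monotone between $s$ and $\hat s$.
\end{proof}

\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:global}}

If $g=0$, take $\hat X=X$. If $g$ is not small, then $g\ge1/C$, and \eqref{eq:apriori} proves both estimates with $\hat X=0$. The same choice works when $g$ is small and $\|X\|_F\le Cg$.

In the remaining case, Proposition~\ref{prop:round} applies. It gives $\|S-\hat S\|_F\le Cg^{1/2}$ and $\|Y_E\|_F\le Cg^{2/3}$. Lemma~\ref{lem:tighten} supplies tight tuples with $\delta_E\le Cg^{1/3}$, so \eqref{eq:dist} gives $\|X-\hat X\|_F\le Cg^{1/3}$. Each integral in \eqref{eq:gap} has modulus at most $Cg^{4/3}$ in case \eqref{eq:nonfold} and at most $Cg^{3/2}$ in case \eqref{eq:fold}. Therefore $|f(X)-f(\hat X)|\le Cg^{4/3}$. \qed

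\subsection{Proof of Theorem~\ref{thm:order}}

From now on, implied constants may depend on the problem and on the point considered. At $X^*=0$, the Hessian is $-\nu I$, and the local assertions follow from Taylor's theorem. Let $X^*\ne0$, with data $S^*,J_k^*,P_k^*$ as in \eqref{eq:crit}.

\paragraph{Upper bounds.}
There are finitely many critical values, so all critical points near $X^*$ have value $f(X^*)$. Theorem~\ref{thm:global} therefore settles $q=3$, and we may assume $g>0$.

Let $q\le2$ and $X\to X^*$. Proposition~\ref{prop:round} applies. By \eqref{eq:struct}, $J_k\to J_k^*$, so $P_k'\to P_k^*$. Also $\hat S\to S^*$, and both spectra lie in the finite set $\cS$. Thus each eigenspace $E$ of $\hat S$ tends to the eigenspace of $S^*$ with the same eigenvalue $\hat s$. After identifying the two by an orthogonal map tending to $I$, the tuple $(P_k'|_E)$ tends to the corresponding block of $X^*$.

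If $\hat s\ne s_*$, this block is rigid. In an eigenbasis of $S$ we see that $\|[\tau(S),P_k']\|_F\le C\|[S,P_k']\|_F=O(g)$. Hence $[Y_E,P_k'|_E]=O(g)$ by \eqref{eq:YE}. Lemma~\ref{lem:rigid} gives $Y_E=O(g)$ and allows $\delta_E=O(g)$. By \eqref{eq:YE} and \eqref{eq:nonfold}, both $\tau(s)-\tau(\hat s)$ and $s-\hat s$ are $O(g)$ on $E$.

If $\hat s=s_*$, then $q=2$. By \eqref{eq:fold} and \eqref{eq:YE}, $Y_E=O(g)$, and Lemma~\ref{lem:tighten} allows $\delta_E=O(g^{1/2})$. Substituting these estimates in \eqref{eq:dist} and \eqref{eq:gap} proves \eqref{eq:order}.

By compactness, the distance bound with exponent $1/\bar q$ holds on a neighborhood of the critical set. Outside that neighborhood, Theorem~\ref{thm:global} bounds $g$ away from zero, so \eqref{eq:global} is a linear bound there. This proves the global assertion.

For sharpness, it suffices to construct a curve $X(\xi)\to X^*$, as $\xi\downarrow0$, such that for some $c>0$,
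\begin{equation}\label{eq:curve}
g=O(\xi^q),\qquad\dist(X(\xi),\sqrt\alpha\,\cC)\ge c\xi,\qquad|f(X(\xi))-f(X^*)|\ge c\xi^{q+1}.
\end{equation}

\paragraph{Sharpness for $q\le2$.}
For $\theta>0$, define
\begin{equation}\label{eq:chi}
\chi_\theta(s)=\tfrac12\big(\log(1+s)-\theta\log(1+s/\theta)-\nu s\big),\quad\text{so that}\quad
\chi_\theta'(s)=\frac{(1-b(s))(\tau(s)-\theta)}{2(\theta+s)} .
\end{equation}
Choose an eigenspace $E$ of $S^*$ with eigenvalue $s_0>0$, taking $s_0=s_*$ if $q=2$. Put $\theta=\tau(s_0)$ and $X(\xi)=(I-\Pi_E+\sqrt{1+\xi/s_0}\,\Pi_E)X^*$. On $E$ we have $S=(s_0+\xi)I$ and $T_k=(s_0+\xi)P_k^*/\theta$. Hence
\[
f(X(\xi))-f(X^*)=(\dim E)\big(\chi_\theta(s_0+\xi)-\chi_\theta(s_0)\big),\qquad
G=2\chi_\theta'(s_0+\xi)\Pi_EX(\xi).
\]
The zero of $\chi_\theta'$ at $s_0$ has multiplicity exactly $q$. For small $\xi$, the eigenvalue $s_0+\xi$ is at distance $\xi$ from $\cS$. With Weyl's inequality, these facts give \eqref{eq:curve}.

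\paragraph{Sharpness for $q=3$.}
Let $(Q_k)$ be a flexible block on $E$ with eigenvalue $s_0\ne s_*$, and take $\Pi,D_k$ as in \eqref{eq:flex}. The zero tuple is rigid, so $s_0>0$. Put $\theta=\tau(s_0)$. For skew-symmetric $A_k$ on $E$, let $R_k(\xi)=\exp(\xi(D_k-D_k^T)+\xi^2A_k)$. Then
\[
Q_k(\xi):=R_kQ_kR_k^T=Q_k+\xi(D_k+D_k^T)+\xi^2\big([A_k,Q_k]+D_kD_k^T-D_k^TD_k\big)+O(\xi^3).
\]
Let $\mathcal A$ be the space of symmetric maps commuting with all $Q_k$. Since $\tr(Y[A_k,Q_k])=\tr(A_k[Q_k,Y])$, the range of $(A_k)\mapsto\sum_kp_k[A_k,Q_k]$ is the orthogonal complement of $\mathcal A$ among symmetric maps. We can therefore choose the $A_k$ so that
\[
\sum_kp_kQ_k(\xi)=\theta I+\xi^2H+O(\xi^3),\qquad H\in\mathcal A .
\]
Here $H\ne0$, because $\tr(\Pi H)=\sum_kp_k\|D_k\|_F^2>0$.

Use the local inverse of $\tau$ at $s_0$ to define
\[
S(\xi)|_E=\tau^{-1}\Big(\sum_kp_kQ_k(\xi)\Big)=s_0I+\frac{\xi^2H}{\tau'(s_0)}+O(\xi^3).
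\]
On $E^\perp$, put $S(\xi)=S^*$ and $R_k=I$. Let $X_k(\xi)=\sqrt{p_k}\,w(S(\xi))^{1/2}R_k(\xi)J_k^*$. Since $H\in\mathcal A$, we have $[S(\xi)|_E,Q_k(\xi)]=O(\xi^3)$. Lemma~\ref{lem:converse} gives $X(\xi)X(\xi)^T=S(\xi)$ and $g=O(\xi^3)$.

Suppose that, along a sequence $\xi\downarrow0$, there are critical points $\tilde X=X(\xi)+o(\xi)$. Then $\tilde X\tilde X^T=S^*+o(\xi)$. Its spectrum lies in $\cS$, so it is conjugate to $S^*$ by an orthogonal matrix $I+o(\xi)$. After rotating $\tilde X$, we may assume that $\tilde X\tilde X^T=S^*$. By \eqref{eq:crit}, the block of $\tilde X$ on $E$ is $(Q_k+\Delta_k)$, where
\[
\Delta_k=\xi(D_k+D_k^T)+o(\xi),\qquad\sum_kp_k\Delta_k=0 .
\]
As $Q_k+\Delta_k$ is a projection, $\Delta_k^2=\Delta_k-Q_k\Delta_k-\Delta_kQ_k$. Consequently,
\[
\tr(\Pi\Delta_k)=\tr\big(\Pi(I-2Q_k)\Delta_k^2\big)=\xi^2\|D_k\|_F^2+o(\xi^2).
\]
Summing with weights $p_k$ gives a contradiction. This proves the distance estimate in \eqref{eq:curve}.

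Finally, apply \eqref{eq:gap} to $X(\xi)$, for which $\hat S=S^*$. It gives
\[
2f(X(\xi))-2f(X^*)=\big(\tfrac12\tau'(s_0)\psi'(s_0)+o(1)\big)\|S(\xi)-S^*\|_F^2+O(\xi^5).
\]
The right side has exact order $\xi^4$, which completes \eqref{eq:curve}. \qed

\subsection{Proof of Theorem~\ref{thm:balanced}}

(i) We show that a $\theta$-tight tuple $(Q_k)$ is rigid if $K\theta(1-\theta)<1$. Complexify the underlying space. Let $V,V'$ be subspaces invariant under all $Q_k$, of dimensions $m,m'$, on which $Q_k$ has ranks $r_k,r_k'$. Consider the map $(D_k)\mapsto\sum_kD_k$ on tuples of maps $D_k:V\to V'$ with $D_k=(I-Q_k)D_kQ_k$. Let $n(V,V')$ be its nullity.

The orthogonal complement of its range consists of the maps $H:V\to V'$ with $(I-Q_k)HQ_k=0$ for all $k$. Tightness gives
\[
\sum_k\big(\|Q_kH(I-Q_k)\|_F^2-\|(I-Q_k)HQ_k\|_F^2\big)=\sum_k\big(\|Q_kH\|_F^2-\|HQ_k\|_F^2\big)=0 .
\]
So these are exactly the maps with $Q_kH=HQ_k$ for all $k$. Let $i(V,V')$ be the dimension of this space. Since $\sum_kr_k=K\theta m$, rank--nullity gives $n=i-e$, where
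\[
e(V,V')=mm'-\sum_kr_k(m'-r_k')=(1-K\theta)mm'+\sum_kr_kr_k' .
\]
The form $e$ is integer-valued, symmetric, and additive in each argument. By Cauchy--Schwarz, $e(V,V)\ge m^2(1-K\theta(1-\theta))>0$ for $V\ne0$.

If $V$ is irreducible, Schur's lemma gives $i(V,V)=1$, and $n(V,V)\ge0$ forces $e(V,V)=1$. Now let $V,V'$ be orthogonal and irreducible. If they are equivalent, then $i(V,V')=e(V,V')=1$, so $n(V,V')=0$. Otherwise $i(V,V')=0$, and
\[
0<e(V\oplus V',V\oplus V')=2-2n(V,V'),
\]
so again $n(V,V')=0$. Decomposing the kernel and range of $\Pi$ into irreducible summands shows that \eqref{eq:flex} has only the zero solution.

For $K\le3$, we always have $K\theta(1-\theta)<1$. For $K\ge4$ and $\nu\ge\nu_K$, a block that is not a fold has $\theta<\theta_*\le\theta_K$, and the same inequality holds. Hence $\bar q\le2$. A fold requires $\theta_*\in\Theta\setminus\{0\}$, which proves the second assertion.

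(ii) Now $K\ge4$ and $\theta_*>\theta_K$. Choose a rational $\theta\in[\theta_K,1/2]$ with $\theta<\theta_*$. We use the following theorem of Kruglyak, Rabanovich and Samoilenko \cite{krs}, also stated in \cite[Theorem~2.2 and the preceding paragraph]{musat}: if $K\ge5$ and $\theta\in[\theta_K,1-\theta_K]$ is rational, there are $K$ projections on a nonzero finite-dimensional complex Hilbert space with sum $K\theta I$. For $K=4$ we have $\theta=1/2$, and the scalars $1,1,0,0$ serve.

Regard the space as real, and take the direct sum of the $K$ cyclic shifts of the tuple. This gives a $\theta$-tight tuple $(Q_k)$ on some $\R^m$ with all ranks equal to $\theta m$. The tuples $(D_k)$ with $D_k=(I-Q_k)D_kQ_k$ form a space of dimension $K\theta(1-\theta)m^2\ge m^2$. Their sums have trace zero, so some nonzero tuple has sum zero.

View these $D_k$ as maps from the second summand of $\R^m\oplus\R^m$ to the first. They show that $(Q_k\oplus Q_k)$ is flexible. If $\min\{d,N_1\}\ge2m$, Proposition~\ref{prop:crit} realizes this tuple as a block of a critical point. The block is not a fold because $\theta<\theta_*$. \qed

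\subsection{Proof of Theorem~\ref{thm:max}}

Let $\cZ'$ be the set described in (i).

\paragraph{Every local maximizer lies in $\cZ'$.}
Let $X\ne0$ be a local maximizer. Suppose that $P_kP_l\ne0$ for some $k\ne l$. Then some eigenspace of $S$, with eigenvalue $s$, contains nonorthogonal unit vectors $u\in\mathrm{range}\,P_k$ and $u'\in\mathrm{range}\,P_l$. After right multiplication of $X_k$ and $X_l$ by orthogonal matrices, we may assume that $x=\sqrt{p_kw(s)}\,u$ is a column of $X_k$ and $y=\sqrt{p_lw(s)}\,u'$ is a column of $X_l$.

Replace these columns by $x\cos\xi+y\sin\xi$ and $y\cos\xi-x\sin\xi$. This preserves $S$. It changes $X_kX_k^T$ and $X_lX_l^T$ by $\Delta$ and $-\Delta$, where
\[
\Delta=\xi(xy^T+yx^T)+\xi^2(yy^T-xx^T)+O(\xi^3).
\]
Write $B_j=(I+T_j)^{-1}\preceq I$ and $b=b(s)$. Then $B_kx=bx$, $B_ly=by$, and $b\|x\|^2/p_k=b\|y\|^2/p_l=1-b$. The change in $2f$ is
\begin{align*}
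&\tr((B_l-B_k)\Delta)+\frac{\tr((B_k\Delta)^2)}{2p_k}+\frac{\tr((B_l\Delta)^2)}{2p_l}+O(\xi^3)\\
&\quad=\xi^2\Big(b\,y^T(I-B_k)y+b\,x^T(I-B_l)x+b^2(p_k^{-1}+p_l^{-1})\langle x,y\rangle^2\Big)+O(\xi^3).
\end{align*}
This is positive for small $\xi\ne0$, a contradiction.

The classes are therefore mutually orthogonal. So $f$ is the sum of $\chi_{p_k}(s)$ over the nonzero squared singular values $s$ of all $X_k$, and these can be varied independently. By \eqref{eq:chi}, a local maximum requires $\tau-p_k$ to change sign from positive to negative at $s$. This means that $k\in\mathcal I$ and $s=s_k$.

\paragraph{The Hessian on $\cZ'$.}
For $k\in\mathcal I$, put $a_k=1/(1+s_k)$ and $b_k=b(s_k)=a_k-\nu$. The number $\omega=1-a_k-b_k=a_kb_k(s_k^2/p_k-1)$ is positive, since $s_k^2>\theta_*>p_k$. Moreover,
\[
p_k=\frac{(1-a_k)b_k}{a_k(1-b_k)}=\frac{(1-\nu)^2-\omega^2}{(1+\nu)^2-\omega^2},
\]
so $\omega=\omega_k$.

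Fix $X^*\in\sqrt\alpha\,\cZ'$, and put $r_k=0$ for $k\notin\mathcal I$. Complete $[U_1\ \cdots\ U_K]$ to an orthogonal matrix by $U_0$, and complete $V_k$ by $V_k^\perp$. For a direction $D=[D_1\ \cdots\ D_K]$, set $D_{lk}=U_l^TD_kV_k$ and $D_{lk}'=U_l^TD_kV_k^\perp$. Put $a_0=1$ and omit all empty blocks.

For $\ell(X)=\frac12\log\det(I+XX^T)$ and $A=(I+XX^T)^{-1}$, differentiation gives
\[
\nabla^2\ell(X)[D,D]=\tr\big(AD(I+X^TX)^{-1}D^T\big)-\tr\big((AXD^T)^2\big).
\]
At $X^*$ this equals
\[
\sum_{l\ge0,\,k\ge1}\big(a_la_k\|D_{lk}\|_F^2+a_l\|D_{lk}'\|_F^2\big)-\sum_{k,l\ge1}a_ka_l\sqrt{s_ks_l}\,\tr(D_{lk}D_{kl}).
\]
Likewise, the Hessian form of $p_k\ell(X_k/\sqrt{p_k})$ is
\[
b_k^2\|D_{kk}\|_F^2-b_k(1-b_k)\tr(D_{kk}^2)+b_k\|D_{kk}'\|_F^2+\sum_{l\ge0,\,l\ne k}\big(b_k\|D_{lk}\|_F^2+\|D_{lk}'\|_F^2\big).
\]
Using $a_k-b_k=\nu$ and $1-a_l=a_ls_l$ for $l\ge1$, we obtain
\begin{align}
-\nabla^2f(X^*)[D,D]={}&\sum_k\frac{\nu\omega_k}2\|D_{kk}+D_{kk}^T\|_F^2
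+\sum_{1\le k<l}a_ka_l\big\|\sqrt{s_l}D_{lk}+\sqrt{s_k}D_{kl}^T\big\|_F^2\notag\\
&+\sum_{k\ge1}\ \sum_{l\ge0,\,l\ne k}(\nu+1-a_l)\|D_{lk}'\|_F^2 .\label{eq:hess}
\end{align}
The nonzero eigenvalues of this form are among
\[
2\nu\omega_k,\qquad a_k(1-a_l)+a_l(1-a_k)\ge\nu(\omega_k+\omega_l),\qquad\nu+1-a_l\ge\nu .
\]
All are at least $\mu/\alpha$.

The kernel of \eqref{eq:hess} is defined by the conditions that $D_{kk}$ is skew-symmetric, $\sqrt{s_l}D_{lk}=-\sqrt{s_k}D_{kl}^T$ for distinct $k,l\ge1$, and $D_{lk}'=0$ for $l\ne k$. These are exactly the directions $D_k=\Omega X_k^*+X_k^*\Omega_k$ with $\Omega,\Omega_k$ skew-symmetric. Thus the kernel is the tangent space of the orbit of $X^*$ under $O(d)\times\prod_kO(N_k)$. The set $\cZ'$ is a finite disjoint union of compact orbits of this group. It consists of critical points by Proposition~\ref{prop:crit}, and $F$ is constant on each orbit.

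\paragraph{Conclusion.}
Let $Z^*\in\cZ'$ be nearest to $Z$, and put $D=Z-Z^*$. Then $D$ is orthogonal to the Hessian kernel. Hence $\|\nabla^2F(Z^*)D\|_F\ge\mu\|D\|_F$ and $-\nabla^2F(Z^*)[D,D]\ge\mu\|D\|_F^2$. Lemma~\ref{lem:smooth} gives
\[
\|\nabla F(Z)\|_F\ge(\mu-L_2\|D\|)\|D\|_F,\qquad
F(Z^*)-F(Z)\ge\Big(\frac\mu2-\frac{L_2}3\|D\|\Big)\|D\|_F^2 .
\]
Points near an orbit have their nearest points on that orbit. The second inequality therefore shows that $\cZ'\subseteq\cZ$, proving (i). The first inequality is (ii).

The matrix $-\nabla^2F$ has eigenvalue $\lambda$ at the origin and eigenvalue $2\lambda\omega_k$ whenever $r_k\ge1$. So at some $Z^*\in\cZ$ it has a unit eigenvector $D$ with eigenvalue $\mu$. This vector is normal to the orbit. For small $\xi>0$,
\begin{equation}\label{eq:attain}
\dist(Z^*+\xi D,\cZ)=\xi,\qquad\nabla F(Z^*+\xi D)=-\mu\xi D+O(\xi^2).
\end{equation}
This proves (iii). \qed

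\subsection{Proof of Theorem~\ref{thm:rate}}

The function $F$ is bounded above and tends to $-\infty$ as $\|Z\|_F\to\infty$. Hence $F(Z^t)$ increases to a limit $F^\infty$, and both $\Delta_t=\|Z^{t+1}-Z^t\|_F$ and $\nabla F(Z^t)$ tend to zero. Put $e_t=F^\infty-F(Z^t)$. If some $e_t$ vanishes, the sequence is constant from then on. So assume that all $e_t$ are positive.

There are finitely many critical values. For large $t$, the critical point that Theorem~\ref{thm:global} associates with $Z^t$ therefore has value $F^\infty$. Thus $\|\nabla F(Z^t)\|_F\ge c\,e_t^{q/(q+1)}$ with $q=3$ and some $c>0$. The two hypotheses give, for some $c'>0$,
\begin{equation}\label{eq:rec}
e_t-e_{t+1}\ge c'e_t^{q/(q+1)}\Delta_t,\qquad e_t-e_{t+1}\ge c'e_t^{2q/(q+1)} .
\end{equation}
By concavity, the first inequality implies $\Delta_t\le\frac{q+1}{c'}\big(e_t^{1/(q+1)}-e_{t+1}^{1/(q+1)}\big)$. So $Z^t$ converges to a critical point $Z^\infty$, and $\|Z^t-Z^\infty\|_F=O(e_t^{1/(q+1)})$.

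By Theorem~\ref{thm:order}, these estimates hold for large $t$ with $q$ equal to the order of $Z^\infty$. If $q=1$, the second inequality in \eqref{eq:rec} gives geometric decay. If $q>1$, put $a=(q-1)/(q+1)$. By convexity,
\[
e_{t+1}^{-a}-e_t^{-a}\ge a\,e_t^{-a-1}(e_t-e_{t+1})\ge ac' .
\]
Hence $e_t=O(t^{-1/a})$, and both rates follow. \qed

\subsection{Proof of Corollary~\ref{cor:ga}}

By Lemma~\ref{lem:smooth}, the hypotheses of Theorem~\ref{thm:rate} hold with $c_1=1/(2\eta)$ and $c_2=1/\eta$. Let $Z^*\in\cZ$ be nearest to $Z^t$, and put $D=Z^t-Z^*$. On the normal space at $Z^*$, the eigenvalues of $I+\eta\nabla^2F(Z^*)$ lie in $[0,1-\eta\mu]$. Therefore
\[
\|Z^{t+1}-Z^*\|_F\le(1-\eta\mu+\eta L_2\|D\|)\|D\|_F .
\]
The contraction follows by induction. One step from the point in \eqref{eq:attain} leaves a distance of $(1-\eta\mu)\xi+O(\xi^2)$, which proves optimality. \qed

\section{Auxiliary Results}

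\begin{lemma}\label{lem:smooth}
The gradient of $F$ is $L_1$-Lipschitz, and for all $Z,D$,
\[
\|\nabla F(Z+D)-\nabla F(Z)-\nabla^2F(Z)D\|_F\le L_2\|D\|\,\|D\|_F .
\]
\end{lemma}

\begin{proof}
Let $\Omega_X=\left[\begin{smallmatrix}0&X\\-X^T&0\end{smallmatrix}\right]$ and $R=(I+\Omega_X)^{-1}$. Since $\Omega_X$ is skew-symmetric, $\|R\|\le1$. The function $\ell(X)=\frac12\log\det(I+XX^T)$ equals $\frac12\log\det(I+\Omega_X)$. Hence
\begin{align*}
|\nabla^2\ell(X)[D,V]|&=\tfrac12|\tr(R\Omega_DR\Omega_V)|\le\|D\|_F\|V\|_F,\\
|\nabla^3\ell(X)[D,D,V]|&=|\tr(R\Omega_DR\Omega_DR\Omega_V)|\le2\|D\|\,\|D\|_F\|V\|_F .
\end{align*}
Apply these bounds to $f(X)=\ell(X)-\sum_kp_k\ell(X_k/\sqrt{p_k})-\frac\nu2\|X\|_F^2$, and sum over classes by Cauchy--Schwarz. The constants become $2+\nu$ and $2(1+p_{\min}^{-1/2})$. Rescaling to $Z$ and using Taylor's formula proves both claims.
\end{proof}

\end{document}
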